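\documentclass[a4paper,10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{question}[theorem]{Question}

\title{On identifiability and consistency\\ for quantized observations: short proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
R\'asonyi proved that the law of the integer part of $\sigma X+\mu$ determines $\sigma$ and $\mu$ when the
distribution function of $X$ is continuous, strictly increasing and has a rapidly decaying tail. We prove this in a
few lines, from strict monotonicity alone. We then give a short proof of his second theorem, the strong consistency
of the maximum likelihood estimator for a rounded Gaussian AR(1) process. Apart from elementary probability, it uses
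only the Gaussian concentration inequality, and it allows negative autoregressive coefficients as well.
\end{abstract}

\section{Description of the problem}

A digital instrument reports only the cell of a grid in which the measured quantity lies. One would like to know
that, with enough readings, the parameters of the underlying model can still be recovered exactly.

In the simplest setting, $X$ is a real random variable with known law, $\sigma>0$ and $\mu\in\mathbb{R}$ are unknown,
and the instrument shows $h(\sigma X+\mu)$, where $h(x):=\lfloor x\rfloor$.

\begin{question}\label{qu}
Is the map $(\sigma,\mu)\mapsto\mathrm{Law}(h(\sigma X+\mu))$ injective?
\end{question}

R\'asonyi \cite[Theorem 2.6]{r16} showed that it is, provided that $F(x):=P(X<x)$ is continuous and strictly
increasing and that, for each $\delta>1$, one of the ratios $(1-F(\delta x))/(1-F(x))$ and $F(-\delta x)/F(-x)$
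tends to $0$ as $x\to\infty$. He attributes the Gaussian case to unpublished work of Gerencs\'er, Michaletzky and
Szeidl. His proof obtains the scale from tail asymptotics and the shift from a separate summation argument.
He went on to prove that the maximum likelihood (ML) estimator of a rounded Gaussian AR(1) process is strongly
consistent \cite[Theorem 3.1]{r16}. This is much the harder result. Its proof rests on \cite{r10}, which supplies a
limit for the normalized loglikelihood, uniform convergence to it and a geometric rate for the expected increments,
and on the theory of $L$-mixing processes.

We reprove both theorems, under weaker hypotheses and without using any result of \cite{r10} or \cite{r16}.
Section \ref{ident} settles Question \ref{qu} by reading off two quantiles. This is a familiar way of building
estimators from quantized data, see e.g.\ equations (26)--(28) of \cite{msc}; our only claim there is that it
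replaces the whole argument of \cite{r16}. The main contribution is Section \ref{ar}, where consistency is proved
without showing that the normalized loglikelihood converges.

\section{Identification of the shift and scale parameters}\label{ident}

A single hypothesis is needed.

\begin{assumption}\label{inc}
The function $F(x)=P(X<x)$ is strictly increasing on $\mathbb{R}$.
\end{assumption}

\begin{theorem}\label{main}
Let Assumption \ref{inc} hold, let $\sigma_1,\sigma_2>0$ and $\mu_1,\mu_2\in\mathbb{R}$. If
$h(\sigma_1X+\mu_1)$ and $h(\sigma_2X+\mu_2)$ have the same law, then $\sigma_1=\sigma_2$ and $\mu_1=\mu_2$.
\end{theorem}
\begin{proof}
For an integer $k$ we have $h(x)<k$ if and only if $x<k$, so
$$
P(h(\sigma_iX+\mu_i)<k)=F\left(\frac{k-\mu_i}{\sigma_i}\right),\quad i=1,2.
$$
As $F$ is injective, $(k-\mu_1)/\sigma_1=(k-\mu_2)/\sigma_2$. Subtracting the equation for $k=0$ from that for
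$k=1$ gives $\sigma_1=\sigma_2$, and then $k=0$ gives $\mu_1=\mu_2$.
\end{proof}

\begin{remark}{\rm
The theorem covers laws with atoms and heavy-tailed laws such as the Cauchy law, which \cite{r16} excludes.
Assumption \ref{inc} cannot simply be dropped: if $X$ is bounded then $h(\sigma X+1/2)=0$ for all small $\sigma$.}
\end{remark}

Let $q(x):=h(x+1/2)$ denote rounding to the nearest integer. Replacing $\mu_i$ by $\mu_i+1/2$ in Theorem \ref{main}
yields the following.

\begin{corollary}\label{round}
Under Assumption \ref{inc}, the law of $q(\sigma X+\mu)$ determines $\sigma>0$ and $\mu\in\mathbb{R}$.\hfill$\Box$
\end{corollary}

\section{Quantized autoregressive processes}\label{ar}

We turn to dependent observations. Let $\Theta$ be a product of three compact intervals, contained in
$(-1,1)\times\mathbb{R}\times(0,\infty)$, and let $\xi_j$, $j\geq1$ be independent standard Gaussian variables.
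For $\theta=(\alpha,\mu,\sigma)\in\Theta$ put
$$
X_0^{(\theta)}:=0,\qquad X_j^{(\theta)}:=\alpha X_{j-1}^{(\theta)}+\mu+\sigma\xi_j,\quad j\geq 1.
$$
Write $\mathbf{X}_n^{(\theta)}:=(X_1^{(\theta)},\ldots,X_n^{(\theta)})$, let $\mathbf{Y}_n^{(\theta)}$ be the vector
obtained by applying $q$ to each coordinate, and set
$$
p_n(\theta;y):=P(\mathbf{Y}_n^{(\theta)}=y)>0,\quad y\in\mathbb{Z}^n.
$$
The true parameter is $\theta_*=(\alpha_*,\mu_*,\sigma_*)\in\Theta$ and the data are
$\mathbf{Y}_n:=\mathbf{Y}_n^{(\theta_*)}$. An ML estimator $\tilde\theta_n$ is any maximizer over $\Theta$ of
$p_n(\theta;\mathbf{Y}_n)$ or, equivalently, of
$$
R_n(\theta):=\frac1n\ln\frac{p_n(\theta;\mathbf{Y}_n)}{p_n(\theta_*;\mathbf{Y}_n)}.
$$
This is the model of \cite{r16} with time shifted by one unit, except that $\alpha\geq0$ is required there.

\begin{theorem}\label{cons}
Almost surely, $\tilde\theta_n\to\theta_*$ as $n\to\infty$.
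\end{theorem}

We shall show that $R_n$ is eventually below a negative constant at each wrong parameter, and that it is eventually
Lipschitz with a fixed constant. The discontinuity of $q$ does not affect the second property: the likelihood is the
integral of an explicit Gaussian density over a unit cube, and the cube does not depend on $\theta$.

\begin{remark}{\rm
The closest earlier argument is that of Douc, Moulines, Olsson and van Handel \cite{dmov} for general hidden Markov
models. From them we take the idea that a limit of the loglikelihood at a wrong parameter is unnecessary if an
empirical average rejects that parameter with exponentially small error (see their Section 1.2 and Remark 6). Their
proof also involves a generalized Shannon--McMillan--Breiman theorem, a submultiplicative improper likelihood and a
concentration inequality for $V$-uniformly ergodic chains, none of which is needed here. Bounding likelihood ratios
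by means of tests goes back to Schwartz \cite{schwartz}, and the final covering argument to Wald \cite{wald}.}
\end{remark}

We denote the Euclidean norm by $|\cdot|$. The Gaussian concentration inequality \cite[Theorem 5.6]{blm} states that if
$S$ is an $L$-Lipschitz function of $(\xi_1,\ldots,\xi_n)$, then
\begin{equation}\label{conc}
P(S-ES\geq t)\leq e^{-t^2/(2L^2)},\quad t>0.
\end{equation}

Two elementary facts about the recursion will be used. First, if $x,v\in\mathbb{R}^n$ satisfy
$x_j=\alpha x_{j-1}+v_j$ with $x_0:=0$, then $|x|\leq|\alpha||x|+|v|$, that is,
\begin{equation}\label{stab}
|x|\leq\frac{|v|}{1-|\alpha|}.
\end{equation}
Second, put $m:=\mu/(1-\alpha)$ and $s:=\sigma/\sqrt{1-\alpha^2}$. Then $X_j^{(\theta)}$ has mean $m(1-\alpha^j)$ and
variance $s^2(1-\alpha^{2j})$, and its covariance with $X_{j+1}^{(\theta)}$ is $\alpha$ times this variance. Hence the
Gaussian pair $(X_{j-1}^{(\theta)},X_j^{(\theta)})$ converges in law to
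$$
D:=(m+sU,\,m+sV),
$$
where $(U,V)$ is Gaussian with standard marginals and correlation $\alpha$. Let $\pi_\theta$ be the law of
$(q(m+sU),q(m+sV))$ on $\mathbb{Z}^2$.

\begin{lemma}\label{pair}
The law $\pi_\theta$ determines $\theta$.
\end{lemma}
\begin{proof}
By Corollary \ref{round}, the first marginal of $\pi_\theta$ determines $m$ and $s$, so it remains to recover
$\alpha$. Let $a:=(1/2-m)/s$ and let $\varphi_\alpha$ be the density of $(U,V)$. The mass that $\pi_\theta$ gives to
$\{(k,l):k,l\leq0\}$ is
$$
\Psi_a(\alpha):=\int_{-\infty}^a\int_{-\infty}^a\varphi_\alpha(u,v)\,du\,dv.
$$
We use the classical identity $\partial_\alpha\varphi_\alpha=\partial_u\partial_v\varphi_\alpha$, see
\cite{plackett}. (Both operations multiply the characteristic function
$\exp(-(t_1^2+2\alpha t_1t_2+t_2^2)/2)$ by $-t_1t_2$.) For fixed $a$ it gives
$\Psi_a'(\alpha)=\varphi_\alpha(a,a)>0$, so $\Psi_a$ is injective on $(-1,1)$.
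\end{proof}

For $z\in\mathbb{Z}^2$ and $y\in\mathbb{Z}^n$, with $y_0:=0$, define the frequency
$$
T_n^z(y):=\frac1n\,\#\{1\leq j\leq n:\ (y_{j-1},y_j)=z\}.
$$

\begin{lemma}\label{freq}
For all $\theta\in\Theta$, $z\in\mathbb{Z}^2$ and $\delta>0$ there is $c>0$ such that, for $n$ large enough,
$$
P\left(|T_n^z(\mathbf{Y}_n^{(\theta)})-\pi_\theta(z)|\geq\delta\right)\leq2e^{-cn}.
$$
\end{lemma}
\begin{proof}
Let $Q:=z+[-1/2,1/2)^2$, so that $\pi_\theta(z)=P(D\in Q)$. The functions
$$
g_-(w):=\min\{1,\lambda\,\mathrm{dist}(w,Q^c)\},\qquad g_+(w):=\max\{0,1-\lambda\,\mathrm{dist}(w,Q)\}
$$
are $\lambda$-Lipschitz, satisfy $0\leq g_-\leq1_Q\leq g_+\leq 1$, and tend to $1_Q$ off the boundary of $Q$ as
$\lambda\to\infty$. Since $D$ has a density, we may fix $\lambda>0$ with $|Eg_\pm(D)-\pi_\theta(z)|<\delta/2$. Set
$$
S_n^\pm:=\frac1n\sum_{j=1}^ng_\pm(X_{j-1}^{(\theta)},X_j^{(\theta)}).
$$
Then $S_n^-\leq T_n^z(\mathbf{Y}_n^{(\theta)})\leq S_n^+$, and $ES_n^\pm\to Eg_\pm(D)$ by convergence in law. For
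large $n$ the event in the statement therefore implies
$$
S_n^+-ES_n^+\geq\delta/2\quad\mbox{or}\quad ES_n^--S_n^-\geq\delta/2.
$$
Changing $\mathbf{X}_n^{(\theta)}$ by a vector $d$ changes $S_n^\pm$ by at most
$(2\lambda/n)\sum_j|d_j|\leq2\lambda|d|/\sqrt n$. By \eqref{stab}, applied to the difference of two trajectories,
$S_n^\pm$ is thus a $(K/\sqrt n)$-Lipschitz function of $(\xi_1,\ldots,\xi_n)$, where $K:=2\lambda\sigma/(1-|\alpha|)$.
Now \eqref{conc} for $S_n^+$ and $-S_n^-$ gives the claim with $c=\delta^2/(8K^2)$.
\end{proof}

The next two lemmas are the announced properties of $R_n$.

\begin{lemma}\label{neg}
For each $\theta\in\Theta\setminus\{\theta_*\}$ there is a non-random $b(\theta)>0$ such that, almost surely,
$R_n(\theta)\leq-b(\theta)$ for all large $n$.
\end{lemma}
\begin{proof}
By Lemma \ref{pair} there is $z$ with $\delta:=|\pi_\theta(z)-\pi_{\theta_*}(z)|/2>0$. Let
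$$
A_n:=\{y\in\mathbb{Z}^n:\ |T_n^z(y)-\pi_{\theta_*}(z)|<\delta\}.
$$
On $A_n$ we have $|T_n^z-\pi_\theta(z)|>\delta$. Lemma \ref{freq}, used at $\theta_*$ and at $\theta$, provides $c>0$
such that $P(\mathbf{Y}_n\notin A_n)$ and $P(\mathbf{Y}_n^{(\theta)}\in A_n)$ are both at most $2e^{-cn}$ for large
$n$. The inequality $R_n(\theta)>-c/2$ means that $\mathbf{Y}_n$ takes a value $y$ with
$p_n(\theta_*;y)<e^{cn/2}p_n(\theta;y)$. Summing over such $y$, we get
$$
P(R_n(\theta)>-c/2)\leq P(\mathbf{Y}_n\notin A_n)+e^{cn/2}\sum_{y\in A_n}p_n(\theta;y)\leq4e^{-cn/2}
$$
for large $n$. By the Borel--Cantelli lemma we may take $b(\theta):=c/2$.
\end{proof}

\begin{lemma}\label{lip}
There is a non-random $M>0$ such that, almost surely, $R_n$ is $M$-Lipschitz on $\Theta$ for all large $n$.
\end{lemma}
\begin{proof}
We have $p_n(\theta;\mathbf{Y}_n)=\int_{B_n}f_n(\theta;x)\,dx$, where $B_n:=\mathbf{Y}_n+[-1/2,1/2)^n$ and the density
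$f_n(\theta;\cdot)$ of $\mathbf{X}_n^{(\theta)}$ is given by
$$
\ln f_n(\theta;x)=-\sum_{j=1}^n\left[\ln(\sigma\sqrt{2\pi})+\frac{(x_j-\alpha x_{j-1}-\mu)^2}{2\sigma^2}\right],
\quad x_0:=0.
$$
The derivatives of the $j$th term in $\alpha$, $\mu$ and $\sigma$ are polynomials of degree at most two in
$(x_{j-1},x_j)$, with coefficients bounded on $\Theta$. Hence
$|\nabla_\theta\ln f_n(\theta;x)|\leq C(n+|x|^2)$, with $C$ depending only on $\Theta$.

Put $r:=\sqrt{\mu_*^2+\sigma_*^2+1}/(1-|\alpha_*|)$. By \eqref{stab} and the strong law of large numbers for the
i.i.d.\ variables $(\mu_*+\sigma_*\xi_j)^2$, almost surely $|\mathbf{X}_n^{(\theta_*)}|\leq r\sqrt n$ for all large
$n$. The cube $B_n$ contains $\mathbf{X}_n^{(\theta_*)}$ and has diameter $\sqrt n$, so for such $n$ we have
$|x|\leq(r+1)\sqrt n$ on $B_n$. As $\Theta$ is convex, it follows with $M:=C(1+(r+1)^2)$ that
$$
f_n(\theta';x)\leq e^{nM|\theta'-\theta|}f_n(\theta;x),\quad x\in B_n,\ \theta,\theta'\in\Theta.
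$$
Integrating over $B_n$ and taking logarithms, $R_n(\theta')\leq R_n(\theta)+M|\theta'-\theta|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cons}]
Fix $\eta>0$. Cover the compact set $\Theta_\eta:=\{\theta\in\Theta:|\theta-\theta_*|\geq\eta\}$ by finitely many open
balls with centres $\theta_i\in\Theta_\eta$ and radii $b(\theta_i)/M$; this cover is non-random. By Lemmas \ref{neg}
and \ref{lip}, almost surely, for all large $n$, every $i$ and every $\theta\in\Theta$ in the $i$th ball,
$$
R_n(\theta)\leq-b(\theta_i)+M|\theta-\theta_i|<0.
$$
But $R_n(\tilde\theta_n)\geq R_n(\theta_*)=0$, so $|\tilde\theta_n-\theta_*|<\eta$ for these $n$. Letting $\eta$ run
through $1,1/2,1/3,\ldots$ finishes the proof.
\end{proof}

\end{document}
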